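# Likelihood Bounds of Optimal Order for Score-Based Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Lim and Courville (2021) showed that score matching maximizes a lower bound on the log-likelihood of the plug-in reverse SDE. One network evaluation estimates this bound without bias, but its variational gap can be as large as the score matching loss itself. Recent refinements, which reweight or project the score error, leave a gap of the same order. In this work we construct, for each $m\ge2$, a lower bound on the same log-likelihood that can be estimated without bias from $2m$ network evaluations, with no SDE solver. When the loss along each path is at most $\delta\le1$, its average gap is $O(\delta^m)$, uniformly in the dimension and the data distribution. We also prove that this trade-off is optimal: for every $k\ge4$, the smallest worst-case gap attainable with $k$ evaluations is $\Theta(\delta^{\lfloor k/2\rfloor})$.

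## 1 Introduction

A generative model with latent variables is usually trained through a lower bound on its log-likelihood. Two quantities determine how useful such a bound is. One is the cost of an unbiased estimate. The other is the distance to the log-likelihood, called the variational gap.

For diffusion models, the cost is very low. Song et al. (2021b) generate data by substituting a learned score into the time reversal of a noising process, which gives the *plug-in reverse SDE*. Huang et al. (2021) and Song et al. (2021a) proved that the suitably weighted score matching objective is, up to sign and a constant, an evidence lower bound (ELBO) for this model. It can be estimated by evaluating the network at a single noisy copy of the datum.

The gap is less satisfactory. It can account for the entire score matching loss, so the ELBO may penalize a network whose samples are exactly right. Dupuis et al. (2026) tighten the bound by discounting errors at high noise levels, and Khelifa et al. (2026a) by removing the divergence-free part of the error. Both add up a nonnegative contribution from each noise level. They therefore miss errors that cancel across noise levels, and their slack remains of first order in the loss.

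In this paper we show that a constant number of evaluations suffices for a gap of any prescribed order. We first correct the ELBO by cumulants of the log importance weight, in a way that keeps it a lower bound for every network (Section 3). The corrections are expected products of denoising losses at several noise levels (Section 4). We then bound the gap by higher moments of the score matching loss, with no smoothness assumption (Section 5). For example, four evaluations reduce a gap of order $\delta$ to order $\delta^2$. Finally, we prove that no algorithm with the same number of evaluations achieves a better order (Section 6).

**Notation:** $(Y_s,s)$ is the inference process and $(X_t,t)$ is the generative process. The data density is $q$, the density of $Y_s$ is $q(\cdot,s)$, and the model density is $p$. We write $\gamma$ for the standard Gaussian density or measure in any dimension. The $j$-th cumulant and central moment of a random variable $V$ are $\kappa_j(V)$ and $\mu_j(V)$. A constant $C_m$ or $C_k$ depends only on its subscript and may change between occurrences.

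## 2 Background

Let $Y_0$ have density $q$ on $\mathbb R^d$. We use the variance-preserving inference SDE and its plug-in reverse SDE,

$$
dY=-\tfrac12Y\,ds+d\hat B_s,\qquad dX=\big(s_\theta(X,T-t)+\tfrac12X\big)\,dt+dB_t,\quad X_0\sim\gamma. \tag{1}
$$

Other variance-preserving schedules differ by a change of time. Let $p$ be the density of $X_T$. In this setting, the bound of Huang et al. (2021, Section 6) reads

$$
\log p(x)\ge\mathcal E^\infty(x):=\mathbb E\Big[\log\gamma(Y_T)-\int_0^T\Big(\tfrac12|s_\theta|^2+\nabla\cdot s_\theta+\tfrac d2\Big)ds\ \Big|\ Y_0=x\Big]. \tag{2}
$$

Extend the network by $s_\theta(y,s)=-y$ for $s>T$, and define the *pathwise loss*

$$
L=\frac12\int_0^\infty|s_\theta(Y_s,s)-\nabla\log q(Y_s,s)|^2\,ds. \tag{3}
$$

Its mean is the score matching loss on $[0,T]$ plus the prior mismatch $D_{\rm KL}(q(\cdot,T)\|\gamma)$. When this mean is finite, the average gap of (2) is

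$$
\mathbb E_q[\log p-\mathcal E^\infty]=\mathbb EL-D_{\rm KL}(q\|p). \tag{4}
$$

Our formulas are simplest in the coordinates of the Föllmer process (Föllmer, 1985; Lehec, 2013). Put

$$
\tau=e^{-s},\qquad z=\sqrt\tau\,y,\qquad u(z,\tau)=\tau^{-1/2}\big(s_\theta(y,s)+y\big). \tag{5}
$$

One evaluation of $u$ is one evaluation of the network. The inference process started at $x$ becomes the Brownian bridge with $Z_0=0$ and $Z_1=x$. The generative process becomes

$$
dZ=u(Z,\tau)\,d\tau+dB_\tau,\qquad Z_0=0,\qquad Z_1\sim p. \tag{6}
$$

Appendix A verifies both statements.

We call $u$ *admissible* if it is Borel and $|u(z,\tau)|\le K(1+|z|)$ for some $K$, and we assume this throughout. Every network of uniformly linear growth on a finite horizon is admissible. The definition also allows $T=\infty$.

For admissible $u$, equation (6) has a weak solution that is unique in law. Its density with respect to Wiener measure is $e^W$, where

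$$
W_\tau=\int_0^\tau u(Z_r,r)\cdot dZ_r-\frac12\int_0^\tau|u(Z_r,r)|^2\,dr,\qquad W=W_1.
$$

This is Girsanov's theorem with Beneš's criterion (Karatzas and Shreve, 1991, Sections 3.5 and 5.3). Write $\mathbb E_x$ for the Wiener expectation conditioned on $Z_1=x$. For almost every $x$, all moments of $W$ are finite under $\mathbb E_x$, and

$$
p(x)=\gamma(x)\,\mathbb E_x[e^W]. \tag{7}
$$

The bound (2) is Jensen's inequality applied to (7), since $\mathcal E^\infty(x)=\log\gamma(x)+\mathbb E_xW$ (Appendix A).

## 3 Cumulant lower bounds

If the score is exact, $W$ is a function of $Z_1$ and Jensen's inequality is an equality. This suggests expanding (7) in the conditional cumulants of $W$. A truncated cumulant series need not be a lower bound, but subtracting one even moment makes it one. Define

$$
\Psi_m(V)=\sum_{j=1}^{2m-1}\frac{\kappa_j(V)}{j!}-c_m\,\mu_{2m}(V),\qquad c_1=0,\quad c_2=\tfrac15,\quad c_m=36^m\ \ (m\ge3).
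$$

Applying $\Psi_m$ to the conditional law of $W$, set

$$
\mathcal E_m(x)=\log\gamma(x)+\Psi_m(W\mid Z_1=x). \tag{8}
$$

Then $\mathcal E_1=\mathcal E^\infty$. Writing $\mu_j$ for the conditional central moments of $W$, the first new bound is

$$
\mathcal E_2=\mathcal E^\infty+\frac{\mu_2}2+\frac{\mu_3}6-\frac{\mu_4}5.
$$

**Theorem 1 (Higher-order ELBO).** *For every admissible $u$, every $m\ge1$ and almost every $x$,*

$$
\mathcal E_m(x)\ \le\ \mathcal E_1(x)+\log\max\Big\{1,\sum_{j=0}^{2m-1}\frac{\mu_j}{j!}\Big\}\ \le\ \log p(x). \tag{9}
$$

The network need not be close to a true score, so the bound is valid throughout training. The proofs for Sections 3–5 are in Appendix B.

**Remark 1 (The intermediate bound).** The middle term of (9) is the larger of the ELBO and the logarithm of the perturbative bound of Bamler et al. (2017), centered at the ELBO. For bounded $u$ we have $\mathbb E_xe^{|W|}<\infty$, so this term converges to $\log p(x)$ as $m\to\infty$. However, substituting a Monte Carlo estimate inside the logarithm introduces bias. We use $\mathcal E_m$ because it is a polynomial in the moments of $W$.

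## 4 Denoising at several noise levels

The weight $W$ depends on the network along a whole path. Its $j$-th moment nevertheless requires only $j$ evaluations.

Start from $(z_0,\tau_0)=(x,1)$ and add noise repeatedly. With independent $U_i\sim{\rm Unif}(0,1)$ and $\xi_i\sim\mathcal N(0,I)$, let

$$
\tau_i=(1-U_i^2)\tau_{i-1},\qquad z_i=(1-U_i^2)z_{i-1}+U_i\sqrt{\tau_i}\,\xi_i. \tag{10}
$$

Evaluate $u_i=u(z_i,\tau_i)$ and form

$$
\beta_i=\tau_{i-1}U_i|u_i|^2,\qquad \alpha_i=2u_i\cdot\big(U_iz_{i-1}-\sqrt{\tau_i}\,\xi_i\big)-\beta_i. \tag{11}
$$

Up to a term that does not involve the network, $-\alpha_i$ is a weighted squared loss for denoising $z_i$ back to $z_{i-1}$. Let $\hat g_j$ be the coefficient of $\zeta^j$ in

$$
\sum_{n=0}^j\ \prod_{i=1}^n(\zeta\alpha_i+\zeta^2\beta_i).
$$

For example,

$$
\hat g_1=\alpha_1,\qquad \hat g_2=\alpha_1\alpha_2+\beta_1,\qquad \hat g_3=\alpha_1\alpha_2\alpha_3+\alpha_1\beta_2+\beta_1\alpha_2.
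$$

**Theorem 2 (Simulation-free estimation).** *For almost every $x$ and every $j\ge1$, we have $\mathbb E\hat g_j=\mathbb E_x[W^j]/j!$. Consequently, $\mathcal E_m(x)$ has an unbiased estimator that evaluates the network at most $2m$ times. Its standard deviation is at most $C_m\big((1+K)^2(d+|x|^2)\big)^{2m}$.*

**Remark 2 (Computation).** The points $(z_i,\tau_i)$ do not depend on the network, so the evaluations can run in parallel. The estimator is a polynomial in the network outputs. It needs no Jacobian, auxiliary model or knowledge of $q$, and it has no discretization error.

## 5 Variational gap and the score matching loss

**Theorem 3 (Gap of order $m$).** *Let $q$ be any probability density, let $u$ be admissible, and let $m\ge2$. Then*

$$
0\le\mathbb E_q[\log p-\mathcal E_m]\le C_m\,\mathbb E\big[L^m+L^{2m}\big]. \tag{12}
$$

*In particular, if $L\le\delta\le1$ almost surely, the average gap is at most $2C_m\delta^m$.*

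The constant does not depend on $d$, $T$, $K$ or $q$. A direct estimate of the Taylor remainder in (7) would require exponential moments. We avoid them by using the fact that $p$ integrates to one. The remainder is nonnegative, so its average is at most the mass missing from the Taylor polynomial, and Itô's formula computes that mass.

**Remark 3 (Maximum likelihood).** Suppose $q$ has finite entropy and $\hat\theta$ maximizes $\mathbb E_q\mathcal E_m$ over a family of networks. Applying Theorem 1 at $\hat\theta$ and Theorem 3 at a competitor gives

$$
D_{\rm KL}(q\|p_{\hat\theta})\le\inf_\theta\Big\{D_{\rm KL}(q\|p_\theta)+C_m\mathbb E[L_\theta^m+L_\theta^{2m}]\Big\}.
$$

The same argument for score matching gives only $\inf_\theta\mathbb EL_\theta$ on the right.

### 5.1 Comparison with first-order bounds

The quantity $\mathbb E_q[\log q-\mathcal E_m]$ is an upper bound on $D_{\rm KL}(q\|p)$. No valid upper bound can be smaller by more than the right side of (12). The following example shows that the earlier bounds do not have this property.

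Let $d=1$, $q=\gamma$ and $u(z,\tau)=\sqrt\delta\,c(\tau)$. Here $c$ is smooth and compactly supported in $(0,1)$, with $\int c=0$ and $\int c^2=2$. Then $L=\delta$ and $p=q$, so the true divergence is zero. The weight $W\sim\mathcal N(-\delta,2\delta)$ is independent of $Z_1$.

The score error is a gradient, so projecting it changes nothing. In the original coordinates all model marginals are unit-variance Gaussians, so their log-Sobolev constants do not depend on $\delta$. The bounds take the following values.

| Upper bound on $D_{\rm KL}(q\Vert p)=0$ | Value |
|---|---|
| Huang et al. (2021); Song et al. (2021a) | $\delta$ |
| Gradient projection (Khelifa et al., 2026a) | $\delta$ |
| Log-Sobolev weighting (Dupuis et al., 2026) | $\Theta(\delta)$ |
| $\mathcal E_2$, four evaluations | $12\delta^2/5$ |
| $\mathcal E_m$, $2m$ evaluations | $O(\delta^m)$ |

### 5.2 The family of plug-in reverse SDEs

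Huang et al. (2021) also treat, for finite $T$ and $\lambda<1$, the generative SDE

$$
dX=\Big(\big(1-\tfrac\lambda2\big)s_\theta(X,T-t)+\tfrac12X\Big)dt+\sqrt{1-\lambda}\,dB_t,\qquad X_0\sim\gamma.
$$

Call its law $\mathbb P_\lambda$ and its terminal density $p_\lambda$. Let $\mathbb Q_\lambda$ be the law obtained with the true score and $X_0\sim q(\cdot,T)$. Assume that both scores have uniformly linear growth on $[0,T]$ and that, as in their setting, $X_t\sim q(\cdot,T-t)$ under $\mathbb Q_\lambda$.

Under $\mathbb Q_\lambda$, define

$$
\mathcal E_{m,\lambda}(x)=\log q(x)+\Psi_m\Big(\log\frac{d\mathbb P_\lambda}{d\mathbb Q_\lambda}\ \Big|\ X_T=x\Big),
$$

$$
L^{(\lambda)}=L_{\rm prior}+\Big(1+\frac{\lambda^2}{4(1-\lambda)}\Big)\frac12\int_0^T|s_\theta-\nabla\log q|^2(X_t,T-t)\,dt.
$$

Here $L_{\rm prior}$ is the part of (3) with $s>T$, along an inference path continued from $Y_T=X_0$ with independent noise. For $m=1$ the average bound is $\mathbb E_q\log q-\mathbb EL^{(\lambda)}$, which is their plug-in reverse SDE ELBO.

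**Corollary (Higher-order plug-in reverse SDE ELBO).** *Let $m\ge2$ and $\mathbb E[(L^{(\lambda)})^{2m}]<\infty$. Then $\mathcal E_{m,\lambda}\le\log p_\lambda$ almost everywhere, and*

$$
\mathbb E_q[\log p_\lambda-\mathcal E_{m,\lambda}]\le C_m\,\mathbb E\big[(L^{(\lambda)})^m+(L^{(\lambda)})^{2m}\big].
$$

Like their bound, this one involves the unknown $q$ when $\lambda\ne0$. Theorem 2 concerns $\lambda=0$.

## 6 Cost and tightness trade-off

We now ask whether a different estimator could do better with the same number of evaluations.

A *$k$-query bound* is a measurable randomized algorithm that receives $x$, evaluates $u$ at no more than $k$ adaptively chosen points, and returns a real number. For every admissible $u$ and almost every $x$, its output must be integrable, with mean $F(u,x)\le\log p(x)$. Define

$$
G_k(\delta)=\inf_{k\text{-query bounds}}\ \ \sup_{(q,u):\ L\le\delta\text{ a.s.}}\ \mathbb E_q\big[\log p-F(u,\cdot)\big].
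$$

The algorithm may depend on $\delta$ and $d$. Its running time and variance are unrestricted.

**Theorem 4 (Optimal gap with $k$ evaluations).** *For every $k\ge4$, $d\ge1$ and $0<\delta\le d$,*

$$
C_k^{-1}\min\{\delta,\delta^{\lfloor k/2\rfloor}\}\le G_k(\delta)\le C_k\min\{\delta,\delta^{\lfloor k/2\rfloor}\}.
$$

*Also $C_1^{-1}\delta\le G_1(\delta)\le\delta$. The lower bounds hold even if each query returns the entire function $u(\cdot,\tau)$ at one noise level.*

Thus score matching has the optimal order among one-query bounds. For $m\ge2$ and small loss, $\mathcal E_m$ has the optimal order among bounds with $2m$ or $2m+1$ queries. For $1\le\delta\le d$, a fixed number of queries can improve on score matching by at most a constant factor in the worst case. The restriction of our gain to small loss is therefore unavoidable.

The proof, in Appendix C, uses networks that switch rapidly in time between two exact scores. If the second score is used a fraction $t$ of the time, the mean output of a $k$-query algorithm is a polynomial of degree at most $k$ in $t$. A gap much smaller than $\delta^m$ forces it to nearly match $m+1$ Taylor coefficients of the log-likelihood at each of $t=0$ and $t=1$. For $k\le2m+1$ these coefficients determine the polynomial. We choose the two scores so that it exceeds the log-likelihood at $t=1/2$, a contradiction.

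## 7 Related work

**Likelihood bounds for diffusion models.** The case $m=1$ is due to Huang et al. (2021) and Song et al. (2021a). The closest refinements are the two compared in Section 5.1. They can be useful at large loss, where ours need not be. Dupuis et al. (2026) also exhibit scores for which the ordinary bound is nearly an equality. This is consistent with Theorem 3, since our corrections depend on the network and not only on its loss. Khelifa et al. (2026b) study the conditional expectation of the Girsanov density to obtain a leading-order lower bound on a $\chi^2$ divergence.

**Perturbative variational inference.** Bounds based on odd-order polynomial minorants of the exponential are due to Leisink and Kappen (2001) and Bamler et al. (2017). The second inequality in (9) is their idea. Our contributions are the minorant of the log-likelihood with an unbiased $2m$-query estimator, the control of its gap by the score matching loss, and its optimality. Importance-weighted bounds (Burda et al., 2016) and their debiased versions (Luo et al., 2020) use the weights $e^W$ themselves, each of which depends on a whole path.

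**Simulation-free learning of SDEs.** Smith et al. (2026) reduce the gap for latent SDEs by improving the variational drift while keeping its marginals fixed. Our inference process stays fixed. The estimator of Section 4 adapts the probabilistic parametrix method (Bally and Kohatsu-Higa, 2015) to moments of the log weight. Sampling time increments nonuniformly to obtain finite variance follows Andersson and Kohatsu-Higa (2017).

**The polynomial method.** Reducing a query algorithm to a univariate polynomial is a classical technique (Minsky and Papert, 1969; Beals et al., 2001). Our identity (16) for a mixture of two scores is a form of the Feynman–Kac correction for guidance (Skreta et al., 2025).

## 8 Conclusion and Discussion

The score matching ELBO is the first member of a sequence of simulation-free likelihood bounds. The $m$-th member uses at most $2m$ network evaluations and has a gap of order $m$ in the pathwise loss. For $m\ge2$, no bound of the same cost has a better order.

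Several questions remain. For $k=2,3$ and $\delta\le1$, our results give only $C^{-1}\delta^2\le G_k(\delta)\le\delta$. Theorem 4 concerns a hard limit on the number of queries, and does not cover a limit on their expected number. The variance bound in Theorem 2 grows quickly with $m$ and $d$, and we have not tested the estimators experimentally. Finally, our results do not cover the probability flow ODE, $\lambda=1$.

## Appendix A. Change of coordinates

Given $Y_0=x$, the process $Z_\tau=\sqrt\tau\,Y_{-\log\tau}$ is Gaussian. Its mean is $\tau x$ and its covariance at times $\tau'\le\tau$ is $\tau'(1-\tau)I$. It is therefore the Brownian bridge from $0$ to $x$.

For the generative process, put $\tau=e^{t-T}$ and $Z_\tau=\sqrt\tau X_t$. Then

$$
dZ=\sqrt\tau\,(s_\theta+X)\,dt+\sqrt\tau\,dB_t,\qquad d\tau=\tau\,dt,
$$

which is (6) on $[e^{-T},1]$. The initial law $\mathcal N(0,e^{-T}I)$ is the one produced by $u=0$ on $[0,e^{-T})$.

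To identify (2), take $s_\theta$ continuously differentiable in space with bounded Jacobian, and put $b=s_\theta+y$. Since

$$
\frac d{ds}\mathbb E_x\log\gamma(Y_s)=\tfrac12\mathbb E_x|Y_s|^2-\tfrac d2,
$$

equation (2) becomes

$$
\mathcal E^\infty(x)=\log\gamma(x)+\int_0^T\mathbb E_x\big[b\cdot Y_s-\nabla\cdot b-\tfrac12|b|^2\big]ds.
$$

Gaussian integration by parts gives $\mathbb E_x[\nabla\cdot b]=\mathbb E_x[b\cdot(Y_s-\sqrt\tau x)]/(1-\tau)$. Substituting (5) yields

$$
\mathcal E^\infty(x)=\log\gamma(x)+\int_0^1\mathbb E_x\Big[u\cdot\frac{x-Z_\tau}{1-\tau}-\tfrac12|u|^2\Big]d\tau.
$$

By (13) below, the integral equals $\mathbb E_xW$.

## Appendix B. Proofs

Fix $m$ and let $\Pi(v)=\sum_{j=0}^{2m-1}v^j/j!$. By Taylor's theorem, $\Pi(v)\le e^v$ for all real $v$.

We use the Burkholder–Davis–Gundy (BDG) inequality: for a continuous local martingale $M$ with $M_0=0$ and any $r>0$, we have $\mathbb E\sup_{\tau\le1}|M_\tau|^r\le C_r\mathbb E\langle M\rangle_1^{r/2}$.

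**Lemma 1 (Truncated cumulant series).** *Suppose $r=(\mathbb EV^{2m})^{1/(2m)}<\infty$. Put $S=\sum_{j=1}^{2m-1}\kappa_j(V)/j!$ and $\rho=(6r)^{2m}$.*

*(a) If $r\le1/6$, then $\mathbb E\Pi(V)\ge1/2$ and $|\log\mathbb E\Pi(V)-S|\le\rho$.*

*(b) If $r>1/6$, then $|S|\le\rho$ and $|\mathbb E\Pi(V)-1|\le\rho$.*

*Proof.* The case $r=0$ is trivial. Otherwise let $f(\zeta)=\mathbb E\Pi(\zeta V)$. On the complex disc $|\zeta|\le1/(3r)$ we have $|f-1|\le e^{1/3}-1<1/2$. Hence $\log f$ is holomorphic there, with modulus less than $1$. By Cauchy's estimate, its $j$-th Taylor coefficient has modulus at most $(3r)^j$. For $j<2m$ this coefficient is $\kappa_j(V)/j!$.

In case (a), the point $\zeta=1$ lies in the disc, and the tail of the series is at most $2(3r)^{2m}\le\rho$. In case (b), both quantities are at most

$$
\sum_{j=1}^{2m-1}(3r)^j=\sum_{j=1}^{2m-1}2^{-j}(6r)^j\le\rho.\qquad\square
$$

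### Proof of Theorem 1

Work under $\mathbb E_x$ with $V=W-\mathbb E_xW$. By (7), $\log p(x)=\mathcal E_1(x)+\log\mathbb Ee^V$. Jensen's inequality and $\Pi\le\exp$ give $\mathbb Ee^V\ge\max\{1,\mathbb E\Pi(V)\}$. This is the second inequality in (9).

In the notation of Lemma 1, the first inequality says

$$
S-c_mr^{2m}\le\log\max\{1,\mathbb E\Pi(V)\}.
$$

For $m=1$ both sides vanish. For $m\ge3$ we have $c_mr^{2m}=\rho$, and either case of the lemma gives the claim.

For $m=2$ we have $\mathbb E\Pi(V)=1+S$ and $S\le r^2/2+r^3/6$. The claim is immediate if $S\le0$. If $S>0$, use $\log(1+S)\ge2S/(2+S)$ and the monotonicity of $S^2/(2+S)$:

$$
S-\log(1+S)\le\frac{S^2}{2+S}\le r^4\,\frac{(1/2+r/6)^2}{2+r^2/2}\le\frac{r^4}5.
$$

The last step is equivalent to $13r^2-30r+27\ge0$, which holds because the discriminant is negative. $\square$

### Proof of Theorem 2

**Step 1: conditioning a stochastic integral.** Work under Wiener measure. Let $H$ be progressively measurable with $\sup_{\tau\le t}\mathbb E|H_\tau|^2<\infty$. We claim that

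$$
\mathbb E\Big[\int_0^tH_\tau\cdot dZ_\tau\ \Big|\ Z_t\Big]=\mathbb E\Big[\int_0^tH_\tau\cdot\frac{Z_t-Z_\tau}{t-\tau}\,d\tau\ \Big|\ Z_t\Big]. \tag{13}
$$

The right side is integrable, since its integrand has $L^1$ norm $O((t-\tau)^{-1/2})$. For bounded Borel $\psi$, Itô's formula applied to the heat extension of $\psi$ gives

$$
\psi(Z_t)=\mathbb E\psi(Z_t)+\int_0^t\mathbb E\Big[\psi(Z_t)\frac{Z_t-Z_\tau}{t-\tau}\ \Big|\ \mathcal F_\tau\Big]\cdot dZ_\tau.
$$

Multiply by $\int_0^tH\cdot dZ$ and use the Itô isometry. The result is (13) tested against $\psi(Z_t)$.

**Step 2: a recursion for the moments.** Start the chain (10) at a general point $(z,t)$ with $0<t\le1$, and put $g_j(z,t)=\mathbb E\hat g_j$. Since $|z_i|\le|z|+\sum_{l\le i}|\xi_l|$, we have

$$
|\alpha_i|+\beta_i\le C(1+K)^2\Big(1+|z|+\sum_{l\le i}|\xi_l|\Big)^2, \tag{14}
$$

so all these expectations exist. Conditioning on the first step gives, with $g_0=1$ and $g_{-1}=0$,

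$$
g_j(z,t)=\mathbb E\big[\alpha_1g_{j-1}(z_1,\tau_1)+\beta_1g_{j-2}(z_1,\tau_1)\big].
$$

Let $J_j(\tau)=W_\tau^j/j!$ and $J_{-1}=0$. We show by induction that $\mathbb E[J_j(t)\mid Z_t]=g_j(Z_t,t)$ for every $t$. For $j\ge1$, Itô's formula gives

$$
dJ_j=J_{j-1}\big(u\cdot dZ-\tfrac12|u|^2d\tau\big)+\tfrac12J_{j-2}|u|^2d\tau,\qquad J_j(0)=0.
$$

By linear growth and BDG, (13) applies to $H=J_{j-1}u$. By the Markov property and the induction hypothesis, $\mathbb E[J_i(\tau)\mid Z_\tau,Z_t]=g_i(Z_\tau,\tau)$ for $i<j$. Thus, for almost every $z$,

$$
\mathbb E[J_j(t)\mid Z_t=z]=\int_0^t\mathbb E\Big[\Big(u\cdot\frac{z-Z_\tau}{t-\tau}-\frac{|u|^2}2\Big)g_{j-1}+\frac{|u|^2}2g_{j-2}\ \Big|\ Z_t=z\Big]d\tau,
$$

with all functions evaluated at $(Z_\tau,\tau)$.

Substitute $\tau=t(1-U^2)$, whose Jacobian is $2tU$. Given $Z_t=z$, the variable $Z_\tau$ has the law of $(1-U^2)z+U\sqrt\tau\,\xi$. In this representation,

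$$
2tU\,\frac{z-Z_\tau}{t-\tau}=2(Uz-\sqrt\tau\,\xi).
$$

The coefficients of $g_{j-1}$ and $g_{j-2}$ become $\alpha_1$ and $\beta_1$. This completes the induction, and $t=1$ gives the first assertion.

**Step 3: the estimator.** Expanding cumulants and central moments writes $\Psi_m(W\mid Z_1=x)$ as a sum of $n_m$ terms of the form

$$
\text{constant}\times\prod_l\mathbb E_x[W^{j_l}],\qquad\sum_lj_l\le2m.
$$

Choose one term uniformly at random. Estimate each factor by $j_l!\,\hat g_{j_l}$ from an independent chain, multiply the term by $n_m$, and add $\log\gamma(x)$. This estimator is unbiased and uses at most $2m$ evaluations. Each of its monomials has at most $2m$ factors $\alpha_i$ or $\beta_i$, so (14) gives the bound on the standard deviation. $\square$

### Proof of Theorem 3

We may assume $\mathbb EL^{2m}<\infty$.

**Step 1: centering the weight.** Put $h=q/\gamma$. The law $\mathbb Q$ of the inference process has density $h(Z_1)$ with respect to Wiener measure. Its density process is $h_\tau(Z_\tau)$, where $h_\tau(z)=q(y,s)/\gamma(y)$ in the coordinates (5). This Brownian martingale is continuous on $[0,1]$, starts at $1$, and is positive before time $1$. The function $h_\tau(z)$ is smooth for $0<\tau<1$.

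With $u^q=\nabla\log h_\tau$, Itô's formula gives, for $\tau<1$,

$$
\log h_\tau(Z_\tau)=\int_0^\tau u^q\cdot dZ-\frac12\int_0^\tau|u^q|^2dr.
$$

By Girsanov's theorem, $\bar B=Z-\int u^q\,dr$ is a $\mathbb Q$-Brownian motion on $[0,1)$. Subtracting the last display from $W_\tau$ gives

$$
N_\tau:=W_\tau-\log h_\tau(Z_\tau)=M_\tau-L_\tau,\qquad M_\tau=\int_0^\tau(u-u^q)\cdot d\bar B,\quad L_\tau=\tfrac12\langle M\rangle_\tau. \tag{15}
$$

By (5), $L_1=L$. Since $L<\infty$ and $h(Z_1)>0$ almost surely under $\mathbb Q$, identity (15) extends to $\tau=1$.

Write $N=N_1$ and $N^*=\sup_\tau|N_\tau|$. From now on, unconditional expectations are under $\mathbb Q$. By BDG,

$$
\mathbb E(N^*)^{2m}\le C_m\mathbb E[L^m+L^{2m}].
$$

Conditioning $\mathbb Q$ on $Z_1=x$ gives the same bridge as before. Hence, for $q$-almost every $x$,

$$
p(x)=q(x)\,\mathbb E_xe^N,\qquad\mathcal E_m(x)=\log q(x)+\Psi_m(N\mid Z_1=x).
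$$

(For $m=1$, these identities and $\mathbb EN=-\mathbb EL$ give (4) for every admissible $u$ with $\mathbb EL<\infty$.)

**Step 2: a pointwise bound.** Let $\Delta(x)=\mathbb E_x[e^N-\Pi(N)]\ge0$, and apply Lemma 1 to $N$ under $\mathbb E_x$. In case (a),

$$
\log\mathbb E_xe^N\le\log\mathbb E_x\Pi(N)+2\Delta\le S+\rho+2\Delta.
$$

In case (b), the inequality $\log v\le v-1$ gives

$$
\log\mathbb E_xe^N\le\rho+\Delta\le S+2\rho+\Delta.
$$

Also $\mu_{2m}\le4^m\mathbb E_xN^{2m}$ by Minkowski's inequality. In both cases, therefore,

$$
\log p(x)-\mathcal E_m(x)\le2\Delta(x)+(2\cdot36^m+4^mc_m)\,\mathbb E_xN^{2m}.
$$

**Step 3: the average remainder.** We have $\mathbb Ee^N=\int_{\{q>0\}}p\le1$. Since $\Pi''(v)-\Pi'(v)=-v^{2m-2}/(2m-2)!$, Itô's formula and (15) give

$$
\Pi(N)=1+\int_0^1\Pi'(N_\tau)\,dM_\tau-\frac1{(2m-2)!}\int_0^1N_\tau^{2m-2}\,dL_\tau.
$$

The square root of the quadratic variation of the stochastic integral is at most $C_m(1+N^*)^{2m-2}L^{1/2}$. This is integrable by Hölder's inequality, so the stochastic integral has mean zero. Young's inequality now gives

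$$
\mathbb E_q\Delta\le1-\mathbb E\Pi(N)\le\mathbb E\big[(N^*)^{2m-2}L\big]\le\mathbb E(N^*)^{2m}+\mathbb EL^m.
$$

Averaging the bound of Step 2 proves (12). $\square$

### Proof of the Corollary

By Girsanov's theorem the two laws are equivalent. Under $\mathbb Q_\lambda$,

$$
N:=\log\frac{d\mathbb P_\lambda}{d\mathbb Q_\lambda}=\log\frac{\gamma(X_0)}{q(X_0,T)}+\int_0^Te_\lambda\cdot dB-\frac12\int_0^T|e_\lambda|^2dt,
$$

where $e_\lambda=\frac{2-\lambda}{2\sqrt{1-\lambda}}(s_\theta-\nabla\log q)$.

Prefix to $X$ the path $(Z_\tau)_{\tau\le e^{-T}}$ that defines $L_{\rm prior}$. Since $u=0$ on that interval, the first term of $N$ is the value of (15) at $\tau=e^{-T}$. Using $(2-\lambda)^2=4(1-\lambda)+\lambda^2$, we see that $N$ is the terminal value of $M-\frac12\langle M\rangle$. Here $M$ is a continuous local martingale started at zero, with total quadratic variation $2L^{(\lambda)}$.

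Moreover, $p_\lambda(x)=q(x)\mathbb E[e^N\mid X_T=x]$. The proof of Theorem 1, the BDG estimate and Steps 2–3 above use only these facts, so they apply unchanged. $\square$

## Appendix C. Proof of the optimal trade-off

### C.1 Two exact scores and their mixtures

We begin in dimension one. For $R\ge1$ and $a\ge0$, define the probability densities

$$
q_0(x)=\gamma(x)e^{-R^2/2}\,\frac{\cosh(R(x+a))}{\cosh(Ra)},\qquad q_1(x)=\gamma(x)e^{Rx-R^2/2}.
$$

The first is a mixture of $\mathcal N(-R,1)$ and $\mathcal N(R,1)$, and the second is $\mathcal N(R,1)$. In each case, $h_\tau$ is obtained from $q_j/\gamma$ by replacing $e^{-R^2/2}$ with $e^{-R^2\tau/2}$. The exact drifts $u^{q_j}$ are therefore

$$
v_0(z)=R\tanh(R(z+a)),\qquad v_1(z)=R.
$$

Put $v_t=(1-t)v_0+tv_1$ and

$$
A=\frac12\int_0^1(v_1-v_0)^2(Z_\tau)\,d\tau\in(0,2R^2).
$$

For a bounded drift $w$, let $W^w$ be its log weight, $p_w$ its terminal density, and $f_w=\log(p_w/\gamma)$. Expanding the square gives

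$$
W^{v_t}=(1-t)W^{v_0}+tW^{v_1}+t(1-t)A.
$$

By Itô's formula, $W^{v_j}=\log(q_j/\gamma)(Z_1)$ for $j=0,1$.

Fix a probability measure $\nu$ with $d\nu/d\gamma\in L^2(\gamma)$, and let $\phi(t)=\int f_{v_t}\,d\nu$. Equation (7) gives

$$
\phi(t)=(1-t)\phi(0)+t\phi(1)+\Lambda\big(t(1-t)\big),\qquad\Lambda(\zeta)=\int\log\mathbb E_x[e^{\zeta A}]\,\nu(dx). \tag{16}
$$

We record three properties of $\Lambda$.

- It is real analytic on $\mathbb R$. Indeed, on the strip $|\operatorname{Im}\zeta|<1/(2R^2)$, the real part of $\mathbb E_xe^{\zeta A}$ is at least $e^{-2R^2|\operatorname{Re}\zeta|}\cos1$. Its logarithm is thus holomorphic and locally bounded, uniformly in $x$.
- It is convex on $\mathbb R$, with $|\Lambda(\zeta)|\le2R^2|\zeta|$ and $\Lambda'(0)>0$.
- It has $\Lambda''(0)>0$, because $A$ is a nonconstant continuous function on the support of each bridge.

### C.2 Switching between the scores

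Divide $[0,1]$ into $n$ equal cells. Choose smooth functions $0\le\chi_i\le1$, each compactly supported in the interior of cell $i$ and equal to $1$ on at least a fraction $1-1/n$ of it. For $\sigma\in\{0,1\}^n$, set

$$
w^\sigma(z,\tau)=\sum_{i=1}^n\chi_i(\tau)\,v_{\sigma_i}(z).
$$

These drifts are smooth, bounded by $R$, and $R^2$-Lipschitz in $z$. Each vanishes near $\tau=0$, so it corresponds to a finite horizon, which grows with $n$.

Let $\phi_n(l/n)$ be the average of $\int f_{w^\sigma}\,d\nu$ over the strings $\sigma$ with exactly $l$ ones.

**Lemma 2 (Averaging).** *For every $t\in[0,1]$, we have $\phi_n(\lfloor tn\rfloor/n)\to\phi(t)$.*

*Proof.* The functions $f_w$ with $|w|\le R$ are bounded in $L^4(\gamma)$. For the positive part, use $\int e^{f_w}d\gamma=1$. For the negative part, use $f_w(x)\ge\mathbb E_xW^w$ and BDG. In particular, the integrals $\int f_w\,d\nu$ are uniformly bounded.

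Draw $\sigma$ uniformly among strings with $\lfloor tn\rfloor$ ones. Each partial sum of its bits has variance at most $n/4$. Hence the primitives of $\sum_i\sigma_i\chi_i$ and $\sum_i(1-\sigma_i)\chi_i$ converge in probability to $t\tau$ and $(1-t)\tau$. The convergence is uniform in $\tau$, since the primitives are 1-Lipschitz. It therefore suffices to prove $\int f_{w_n}d\nu\to\phi(t)$ along every deterministic sequence of these drifts whose primitives converge in this way.

Along such a sequence, the two coefficient functions converge weak-* in $L^\infty$ to $t$ and $1-t$. Let $Z^n$ and $Z$ solve (6) with drifts $w_n$ and $v_t$, driven by the same Brownian motion. For almost every path,

$$
\int_0^\tau\big(w_n(Z_r,r)-v_t(Z_r)\big)\,dr\to0
$$

for each $\tau$, and uniformly by equicontinuity. Grönwall's inequality gives $Z_1^n\to Z_1$. Thus $p_{w_n}\to p_{v_t}$ weakly.

Let $\varphi_s$ be the density of $\mathcal N(0,s)$. For the solution $Z^w$ with drift $w$, Duhamel's formula reads

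$$
p_w(x)=\gamma(x)-\int_0^1\mathbb E\big[w(Z^w_\tau,\tau)\,\varphi'_{1-\tau}(x-Z^w_\tau)\big]d\tau.
$$

Consequently,

$$
\|p_w(\cdot+\epsilon)-p_w\|_1\le\|\gamma(\cdot+\epsilon)-\gamma\|_1+R\int_0^1\|\varphi_s'(\cdot+\epsilon)-\varphi_s'\|_1\,ds.
$$

The right side does not depend on $w$. It tends to zero with $\epsilon$ by dominated convergence, since $\|\varphi'_s\|_1\le s^{-1/2}$. So mollification approximates $p_w$ in $L^1$, uniformly in $w$. For a fixed mollifier, weak convergence implies $L^1$ convergence of the mollified densities, by Scheffé's lemma. Hence $p_{w_n}\to p_{v_t}$ in $L^1$.

It follows that $f_{w_n}\to f_{v_t}$ in $\gamma$-measure. The $L^4$ bound upgrades this to convergence in $L^2(\gamma)$. Pairing with $d\nu/d\gamma$ finishes the proof. $\square$

### C.3 Reduction to a polynomial

**Lemma 3 (Polynomial approximation).** *Let $1\le D\le d$ be an integer, let $0<\delta\le D$, and put $\eta=\delta/(2R^2D)$. Let $I\subseteq\{0,1\}$ be nonempty, and suppose $\nu^{\otimes D}\le\Gamma q_j^{\otimes D}$ for $j\in I$. Suppose a $k$-query bound has average gap at most $G<\infty$ whenever $L\le\delta$ almost surely. Then there is a polynomial $P$ of degree at most $k$ such that, for $t\in[0,1]$,*

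$$
P(t)\le\phi(t),\qquad\text{and}\qquad P(t)\ge\phi(t)-\Gamma G/D\ \text{ if }\operatorname{dist}(t,I)<\eta.
$$

*This also holds when each query returns the whole function $u(\cdot,\tau)$.*

*Proof.* Let $u^\sigma$ apply $w^\sigma$ to each of the first $D$ coordinates and be zero in the others. Its density $p^\sigma$ satisfies

$$
\log(p^\sigma/\gamma)(x)=\sum_{i\le D}f_{w^\sigma}(x_i).
$$

For the data density $q_j^{\otimes D}\otimes\gamma^{\otimes(d-D)}$ and a string with $l$ ones, every path satisfies

$$
L\le2R^2D\big(|l/n-j|+1/n\big).
$$

Call $l/n$ *good* if the right side is at most $\delta$ for some $j\in I$. Put $\bar\nu=\nu^{\otimes D}\otimes\gamma^{\otimes(d-D)}$. At a good value,

$$
0\le\int\big(\log p^\sigma-F(u^\sigma,\cdot)\big)\,d\bar\nu\le\Gamma G. \tag{17}
$$

Fix $x$ and the random seed of the algorithm. The answer to a query depends on at most one bit of $\sigma$, namely that of the cell queried. The output is therefore computed by a decision tree of depth at most $k$, and is a multilinear polynomial in $\sigma$ of degree at most $k$. Its coefficients are linear combinations of the $2^n$ outputs, so for almost every $x$ they are integrable over the seed. Thus $F(u^\sigma,x)$ also has degree at most $k$ in $\sigma$.

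Over strings with $l$ ones, a multilinear monomial of degree $i$ has average $\binom li/\binom ni$. Hence the average of $(F(u^\sigma,x)-\log\gamma(x))/D$ equals $P_{n,x}(l/n)$ for a polynomial $P_{n,x}$ of degree at most $k$.

For large $n$ there are at least $k+1$ good values. By (17) and Lagrange interpolation, the coefficients of $P_{n,x}$ are $\bar\nu$-integrable. Put $P_n=\int P_{n,x}\,\bar\nu(dx)$. Then $P_n\le\phi_n$ at every $l/n$, and $P_n\ge\phi_n-\Gamma G/D$ at the good values.

If $\operatorname{dist}(t,I)<\eta$, then $\lfloor tn\rfloor/n$ is good for large $n$. Interpolating at $k+1$ such points and using Lemma 2 shows that the coefficients of $P_n$ are bounded. By Lemma 2 again, any subsequential limit $P$ has the required properties. $\square$

### C.4 A Taylor polynomial that is too large

**Lemma 4 (Overshoot).** *Let $m\ge2$ and let $\nu$ be uniform on $[0,1]$. There are $a$ and $R$, depending only on $m$, such that*

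$$
\sum_{j=1}^m\frac{\Lambda^{(j)}(0)}{j!\,4^j}\ge\Lambda(1/4)+1.
$$

*Proof.* Let $O=\int_0^1\mathbf 1\{Z_\tau<-a\}\,d\tau$. For $x\in[0,1]$, the reflection principle gives

$$
0<\mathbb P_x(O>0)\le e^{-2a(a+x)}\le\epsilon:=e^{-2a^2}.
$$

By Hölder's inequality, $\mathbb E_xO^j\le(\mathbb E_xO^m)^{j/m}\epsilon^{1-j/m}$ for $1\le j\le m$. The moment–cumulant formula is

$$
\kappa_m(O\mid Z_1=x)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{B\in\pi}\mathbb E_xO^{|B|},
$$

where $\pi$ ranges over the partitions of $\{1,\dots,m\}$. The one-block partition contributes $\mathbb E_xO^m$. Every other product is at most $\epsilon\,\mathbb E_xO^m$. We can therefore fix $a$ so large that, for all $x\in[0,1]$,

$$
\kappa_m(O\mid Z_1=x)\ge\tfrac12\mathbb E_xO^m>0.
$$

Now let $R\to\infty$. The bridge spends zero time at $-a$, so $A/(2R^2)\to O$ almost surely and boundedly. Hence

$$
(2R^2)^{-j}\Lambda^{(j)}(0)\to\int\kappa_j(O\mid Z_1=x)\,\nu(dx).
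$$

The sum in the lemma is thus asymptotic to a positive multiple of $R^{2m}$. Since $\Lambda(1/4)\le R^2/2$ and $m\ge2$, any sufficiently large $R$ works. $\square$

### C.5 Proof of Theorem 4

**Upper bounds.** The estimator $\log\gamma(x)+\alpha_1$ of $\mathcal E_1$ uses one query and has average gap at most $\delta$, by (4). For $k\ge4$ and $\delta\le1$, apply Theorems 1–3 with $m=\lfloor k/2\rfloor$.

For the lower bounds, fix a $k$-query bound with worst-case average gap $G<\infty$. All constants below depend only on $k$.

**Small loss.** Let $k\ge4$ and $m=\lfloor k/2\rfloor$. Take $\nu$, $a$ and $R$ from Lemma 4. Apply Lemma 3 with $D=1$ and $I=\{0,1\}$. A finite $\Gamma$ exists because $q_0$ and $q_1$ are bounded below on $[0,1]$. Define

$$
H(t)=(1-t)\phi(0)+t\phi(1)+\sum_{j=1}^m\frac{\Lambda^{(j)}(0)}{j!}\big(t(1-t)\big)^j.
$$

By (16), $|\phi(t)-H(t)|\le C(t(1-t))^{m+1}$ on $[0,1]$. The polynomial $Q=P-H$ has degree at most $2m+1$, and

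$$
|Q|\le C(G+\eta^{m+1})\quad\text{on }[0,\eta]\cup[1-\eta,1].
$$

Rescale each interval to unit length and use the equivalence of norms on polynomials of bounded degree. This gives

$$
|Q^{(i)}(0)|+|Q^{(i)}(1)|\le C(G\eta^{-m}+\eta),\qquad0\le i\le m.
$$

These $2m+2$ values determine $Q$ by Hermite interpolation, so $|Q(1/2)|\le C(G\eta^{-m}+\eta)$. On the other hand, $P\le\phi$ and Lemma 4 give

$$
Q(1/2)\le\phi(1/2)-H(1/2)\le-1.
$$

Since $\eta=\delta/(2R^2)$, there is $\delta_0\in(0,1/2]$ such that $G\ge c\,\delta^m$ whenever $\delta\le\delta_0$.

**Large loss.** Let $\delta_0<\delta\le d$. Apply Lemma 3 with

$$
R=1,\quad a=0,\quad\nu=q_0,\quad I=\{0\},\quad\Gamma=1,\quad D=\lceil\delta\rceil.
$$

Then $\eta\ge\delta_0/2$.

The function $\phi$ is not a polynomial on $[0,\delta_0/2]$. If it were, analyticity would make $\Lambda(t(1-t))$ a polynomial on all of $\mathbb R$. That polynomial grows at most quadratically and vanishes at $0$ and $1$, so it would be a multiple of $t(1-t)$. This contradicts $\Lambda''(0)>0$.

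Hence $\phi$ has a positive uniform distance $c$ on this interval from the finite-dimensional space of polynomials of degree at most $k$. Lemma 3 gives $G\ge cD\ge c\delta$. Together with the small-loss case, this proves the lower bound for $k\ge4$.

**One query.** Use the same parameters as in the large-loss case, now for any $0<\delta\le d$. The polynomial $P$ is affine and lies below $\phi$ at both endpoints, so it lies below the chord of $\phi$. At $t=\eta/2$, equation (16) and the convexity of $\Lambda$ give

$$
\frac GD\ge\phi(t)-P(t)\ge\Lambda\big(t(1-t)\big)\ge\frac{\eta\,\Lambda'(0)}4.
$$

Since $\eta=\delta/(2D)$, we obtain $G\ge\Lambda'(0)\,\delta/8$. $\square$
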